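# Machine Learning with Known Operational Costs: Limits on the Guaranteed Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines how much a linear model can be guaranteed to gain from exact knowledge of operational costs. The design is fixed, the likelihood is Gaussian, and the costs are arbitrary continuous functions of the model. For any closed convex hypothesis space, and any convex regularizer that includes a ridge term $\frac\tau2\|\beta\|^2$, we show that $k$ costs lower the minimax log-loss regret by at most $\frac12\sum_{j\le k}\log(1+\lambda_j/\tau)$. Here $\lambda_j$ are the leading eigenvalues of the Gram matrix. For plain ridge regression, linear costs attain this bound. For squared prediction error with a design of full column rank $p$, one cost cannot uniformly improve the posterior mean of any log-concave prior by more than 36 times the noise variance. For $k\le p$ costs the limit is $O(k\log(2p/k))$ times the noise variance. Finally, for ridge regret, $r$ adaptive rounds of $k$ costs are worth $\Theta((k+1)^r)$ linear constraints. All of these guarantees concern the worst case over the value of the costs.

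## 1 Introduction

A predictive model is often passed to a scheduling, purchasing or routing problem, whose optimal value is the model's *operational cost*. Tulabandhula and Rudin (2013) observed that a practitioner may know this cost better than she knows the model, and they asked whether such knowledge improves learning. They relaxed the cost information to linear constraints and bounded the covering numbers of the smaller hypothesis space. Later they treated quadratic and conic constraints (Tulabandhula and Rudin, 2015). These bounds leave three questions open:

- **Q1.** If we are told exactly what $k$ tasks cost, how much better can we promise to predict?
- **Q2.** Is the cost of an intricate optimization problem more informative than a linear constraint?
- **Q3.** Does it help to choose each task after seeing the costs of the earlier ones?

It is tempting to say that one equation removes one parameter. The constrained Cramér–Rao bound says this for smooth constraints and unbiased estimators (Gorman and Hero, 1990). But an operational cost can have exponentially many pieces at a scale far below the noise level. Section 3 gives a single continuous cost that reveals 99% of all models to any desired accuracy. Averaging over the model therefore cannot limit the value of a cost.

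We show that every continuous cost nevertheless has a value at which it reveals little. For log-loss, Theorem 1 gives a sharp bound that holds for every design and every convex hypothesis space. In ridge regression it shows that no $k$ continuous costs guarantee more than the $k$ leading principal coordinates of the model. For squared error, Theorem 8 shows that one cost is worth a bounded number of degrees of freedom, whatever the dimension, the sample size and the log-concave prior. These results address Q1 and Q2. For Q3, Theorem 6 shows that the worth of costs grows exponentially with the number of rounds.

The proofs build on waist inequalities, which state that a continuous map to $\mathbb R^k$ has a large fiber (Gromov, 2003; Memarian, 2011; Klartag, 2017). Theorem 1 applies Gromov's partition method in the space of labels, with each cell represented by a penalized maximum likelihood fit. Its plain ridge case can also be deduced from the anisotropic Gaussian waist theorem of Akopyan and Karasev (2020). For squared error, the Gaussian waist inequality leaves a logarithmic factor. For one cost we remove this factor with a waist inequality for Fisher information, which we prove using a Dirac operator.

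Continuous measurements without noisy data are studied in the theory of nonlinear widths (DeVore, Howard and Micchelli, 1989). Krieg, Novak and Ullrich (2024) found that about $\log_2p$ adaptive continuous measurements locate a vector in $\mathbb R^p$. Theorem 6 extends their construction and matches it using a gluing idea of Balitskiy and Berdnikov (2022). A separate literature studies the quality of decisions made from estimated costs (Elmachtoub and Grigas, 2022; Yang and Yuan, 2026).

Section 2 defines the gain from knowing a cost, and Section 3 gives examples. Section 4 treats regret, Section 5 treats adaptivity, and Section 6 treats squared error.

## 2 The Uninformed and Informed Processes

Fix a design $X\in\mathbb R^{n\times p}$. Under the model $\beta$, the labels are $y\sim N(X\beta,I)$; a known noise variance is absorbed by rescaling. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $X^TX$, with $\lambda_j=0$ for $j>p$. We write $\phi$ for the standard Gaussian density and $G$ for a standard Gaussian vector.

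The hypothesis space $\mathcal B\subseteq\mathbb R^p$ is nonempty, closed and convex. There are $k\ge1$ tasks, with costs
$$F_i(\beta)=\min_{\pi}\mathrm{OpCost}_i(\pi,\beta).$$
We assume only that $F=(F_1,\dots,F_k)$ is continuous on $\mathcal B$. The **uninformed process** sees the data. The **informed process** also sees $\alpha=F(\beta)$, so it knows that $\beta$ lies in the *fiber* $S_\alpha=\{\beta\in\mathcal B:F(\beta)=\alpha\}$. We compare the two processes in two ways.

**Regret.** Let $\rho(\beta)=\frac\tau2\|\beta\|^2+R(\beta)$, where $\tau>0$ and $R:\mathbb R^p\to\mathbb R$ is convex. Put
$$g_\beta(y)=\phi(y-X\beta)e^{-\rho(\beta)},\qquad W(S)=\int\sup_{\beta\in S}g_\beta(y)\,dy.$$
Up to a constant, $-\log g_\beta$ is the regularized least squares objective. A forecaster who predicts the labels one at a time defines a joint density $q$. Her regret against $\beta$ is $\log(g_\beta(y)/q(y))$.

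The minimax regret over $\beta\in S$ and $y\in\mathbb R^n$ is $\log W(S)$, and it is attained by $q\propto\sup_{\beta\in S}g_\beta$ (Shtarkov, 1987; see Mourtada, 2023, for its geometry). An informed forecaster may use a different density for each $\alpha$. Her guaranteed gain is
$$\mathrm{Gain}_{\log}(F)=\log W(\mathcal B)-\sup_\alpha\log W(S_\alpha).$$

**Risk.** Let $\mathrm{Risk}(\hat\beta,\beta)=\mathbb E_\beta\|X\hat\beta-X\beta\|^2$. With a design of full column rank, least squares has risk $p$, so the unit is one degree of freedom. Let $\hat\beta_\eta$ be the posterior mean under a prior $\eta$ with support $\mathcal B$. An informed learner uses an arbitrary estimator $\hat\beta_\alpha$ for each cost value. Her guaranteed gain is
$$\mathrm{Gain}_{\rm sq}(F,\eta)=\sup_{(\hat\beta_\alpha)}\ \inf_{\beta\in\mathcal B}\Big[\mathrm{Risk}(\hat\beta_\eta,\beta)-\mathrm{Risk}(\hat\beta_{F(\beta)},\beta)\Big].$$

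## 3 Conceptual Examples

### 3.1 Linear Costs

By *plain ridge* we mean $\mathcal B=\mathbb R^p$ and $R=0$. In the singular bases of $X$ the integral $W$ factorizes, and coordinate $j$ contributes $(1+\lambda_j/\tau)^{1/2}$. Fixing that coordinate at $\alpha_j$ replaces its factor by $e^{-\tau\alpha_j^2/2}$. If $F$ reports the first $k$ coordinates, then
$$\mathrm{Gain}_{\log}(F)=\Delta_k,\qquad\text{where}\quad\Delta_k:=\frac12\sum_{j\le k}\log\Big(1+\frac{\lambda_j}\tau\Big).\tag{1}$$

For risk, let $X\beta$ have the prior $N(0,\ell I)$ on the column space of $X$. Knowing $k$ orthonormal coordinates of $X\beta$ gains at least $k\ell^2/(1+\ell)^2$, which tends to $k$ as $\ell\to\infty$.

### 3.2 Scheduling, Knapsack and Staffing

The scheduling and knapsack costs of Tulabandhula and Rudin are continuous and piecewise linear, so our results apply to them. Their staffing cost is integer valued. A cost with $M$ possible values has $\mathrm{Gain}_{\log}\le\log M$, because $W$ is subadditive.

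Linear programs can simulate any finite collection of continuous piecewise linear functions $f_i$ with finitely many pieces. Let the hyperplanes $\{\ell_j=0\}$ contain all boundaries between pieces, and put $f_0=-\sum_j|\ell_j|$. For large $A$, the functions $f_0$ and $f_i+Af_0$ are concave. Each is therefore a minimum of finitely many affine functions, that is, the value of a linear program whose objective is affine in $\beta$. Their values determine the $f_i$, so the simulation uses one extra cost.

### 3.3 A Cost That Reveals Almost Every Model

Given a prior density, choose finitely many disjoint closed cubes of diameter $\epsilon$ that carry 99% of its mass. Let $F$ be a continuous piecewise linear function equal to $i$ on the $i$th cube. With probability at least $0.99$, decoding this one number locates $\beta$ to within $\epsilon$, without any data. The uninformative fibers that we construct must therefore be selected with care.

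## 4 Regret Bound with Known Costs

We state the main result of this section and two companions. The proofs follow.

**Theorem 1 (Main result, regret).** *For every design, every nonempty closed convex $\mathcal B$, every regularizer $\rho$ as in Section 2, and every continuous $F:\mathcal B\to\mathbb R^k$,*
$$\mathrm{Gain}_{\log}(F)\le\frac12\sum_{j\le k}\log\Big(1+\frac{\lambda_j}{\tau}\Big).$$
*For plain ridge, linear costs attain equality.*

The hypothesis spaces of Tulabandhula and Rudin are $\ell_q$ balls of radius $B_b$, with $1\le q\le2$, intersected with halfspaces. The next two statements cover these spaces without a regularizer.

**Corollary 2.** *Suppose that $\mathcal B$ also lies in the Euclidean ball of radius $B_b$ about the origin, and take $\rho=0$. Then every continuous $F:\mathcal B\to\mathbb R^k$ satisfies*
$$\mathrm{Gain}_{\log}(F)\le\frac k2+\frac12\sum_{j\le k}\log\Big(1+\frac{B_b^2\lambda_j}{k}\Big).$$

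This follows from Theorem 1 with $\tau=k/B_b^2$, since that penalty multiplies each $W(S)$ by a factor in $[e^{-k/2},1]$.

Generalization bounds are often stated in terms of the Gaussian complexity $\mathcal G(S)=\frac1n\mathbb E\sup_{\beta\in S}\langle G,X\beta\rangle$. Our method also limits how far a known cost can lower this quantity.

**Proposition 3.** *For $\mathcal B$ and $F$ as in Corollary 2,*
$$\sup_\alpha\mathcal G(S_\alpha)\ge\mathcal G(\mathcal B)-\frac{B_b}{n}\sqrt{\lambda_1+\dots+\lambda_k}.$$

### 4.1 Proof of Theorem 1

A *cell* is a compact convex subset of $\mathbb R^n$ with nonempty interior. The distance between two cells is the volume of their symmetric difference. A cell is *$\delta$-thin* if it lies within distance $\delta$ of an affine subspace of dimension at most $k$.

The first lemma is due to Gromov (2003); see also Memarian (2011) and Klartag (2017). We include a proof.

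**Lemma 4.** *Let $D$ be a cell, let $\delta>0$, and let $\Phi$ be a continuous map from the cells contained in $D$ to $\mathbb R^k$. Then $D$ can be partitioned, up to boundaries, into finitely many $\delta$-thin cells with the same value of $\Phi$.*

**Proof.** If $k\ge n$, use $D$ itself. Otherwise let $E_1,\dots,E_L$ cycle through the coordinate subspaces of dimension $k+1$. Consider a binary tree with $L$ levels of internal nodes. At each node of level $i$, choose a unit vector in $E_i$, and bisect the volume of the current cell by a hyperplane with that normal. These choices form the manifold $M=(S^k)^{2^L-1}$, and the leaf cells depend continuously on them.

The automorphism group $\mathfrak G$ of the tree acts on $M$. A generator exchanges the two subtrees at a node and negates the normal there. The action is free, because a nontrivial element negates the normal at any highest node where it makes an exchange.

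At each internal node, record the sum of $\Phi$ over the left leaves minus its sum over the right leaves. This defines an equivariant map $\Psi:M\to(\mathbb R^k)^{2^L-1}$. A second equivariant map applies a fixed linear surjection $E_i\to\mathbb R^k$ to each normal of level $i$. It has exactly $2^{2^L-1}=|\mathfrak G|$ zeros, all transverse.

Both maps are sections of one vector bundle over the closed manifold $M/\mathfrak G$, and the second section has exactly one zero. The number of zeros modulo two is an invariant of the bundle, so $\Psi$ also vanishes somewhere. Working upward from the leaves, we see that at such a point all leaves have the same value of $\Phi$.

It remains to show that every leaf is thin when $L$ is large. Let $C'$ be the projection of a cell $C$ onto $E_i$, and let $s$ be the largest volume of a section of $C$ orthogonal to $E_i$. By convexity, the sections over a half-size copy of $C'$ have volume at least $2^{-(n-k-1)}s$. Hence $\mathrm{vol}(C)\ge2^{-n}s\,\mathrm{vol}(C')$. After a bisection with normal in $E_i$, each half therefore projects onto at least a fraction $2^{-n-1}$ of $C'$, and so onto at most a fraction $1-2^{-n-1}$.

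Thus all $(k+1)$-dimensional coordinate projections of the leaves have volumes tending uniformly to zero. By John's theorem, a cell that is not $\delta$-thin contains a $(k+1)$-dimensional ball of radius $\delta/n$. The Cauchy–Binet formula rules this out for large $L$. ∎

Assume for now that $\mathcal B$ is compact. We represent a cell $C$ by the model that best explains the event $\{y\in C\}$:
$$c(C)=\arg\max_{\beta\in\mathcal B}\int_Cg_\beta(y)\,dy.$$
The integral is strictly log-concave in $\beta$, by Prékopa's theorem and the ridge term. It is also jointly continuous in $(C,\beta)$. Hence $c(C)$ is unique and depends continuously on $C$.

The next lemma compares this one model with all of $\mathcal B$ on a thin cell.

**Lemma 5.** *There is a function $\kappa$, with $\kappa(\delta)\to e^{\Delta_k}$ as $\delta\to0$, such that every $\delta$-thin cell satisfies*
$$\int_C\sup_{\beta\in\mathcal B}g_\beta\le\kappa(\delta)\int_Cg_{c(C)}.$$

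**Proof.** Write $c=c(C)$. Let $Y$ have the law $N(Xc,I)$ conditioned on $C$, and let $\bar y=\mathbb EY$. The gradient of $\beta\mapsto\log\int_C\phi(y-X\beta)dy$ at $c$ is $X^T(\bar y-Xc)$. Whenever $c+h\in\mathcal B$, optimality of $c$ and strong convexity of $\rho$ give
$$\langle\bar y-Xc,Xh\rangle\le\rho(c+h)-\rho(c)-\tfrac\tau2\|h\|^2.$$
Consequently,
$$\log\frac{g_{c+h}(y)}{g_c(y)}\le\langle y-\bar y,Xh\rangle-\tfrac12\|Xh\|^2-\tfrac\tau2\|h\|^2\le\tfrac12\|H^{1/2}(y-\bar y)\|^2.\tag{2}$$
Here $H=X(X^TX+\tau I)^{-1}X^T$, whose eigenvalues are $h_j=\lambda_j/(\lambda_j+\tau)<1$.

Every exponential tilt of $Y$ is a Gaussian with identity covariance, conditioned on a convex set. Its covariance is at most $I$ (Brascamp and Lieb, 1976). It follows that $\mathbb Ee^{\langle u,Y-\bar y\rangle}\le e^{\|u\|^2/2}$ for all $u$.

By thinness there is an orthogonal projection $P$ of rank at most $k$ with $\|(I-P)(Y-\bar y)\|\le2\delta$. Taking $G$ independent of $Y$, we obtain
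$$\mathbb Ee^{\frac12\|H^{1/2}(Y-\bar y)\|^2}=\mathbb Ee^{\langle H^{1/2}G,\,Y-\bar y\rangle}\le\mathbb E\exp\Big(\tfrac12\|PH^{1/2}G\|^2+2\delta\|G\|\Big).$$
The matrix $H^{1/2}PH^{1/2}\preceq H$ has rank at most $k$. So the last expectation is at most
$$\kappa(\delta):=\mathbb E\exp\Big(\tfrac12\sum_{j\le\min(k,n)}h_jG_j^2+2\delta\|G\|\Big).$$
By dominated convergence, $\kappa(\delta)\to\prod_{j\le k}(1-h_j)^{-1/2}=e^{\Delta_k}$. Exponentiating (2) and integrating against $g_c$ over $C$ completes the proof. ∎

**Proof (of Theorem 1).** Let $\mathcal B$ be compact. Apply Lemma 4 to a large ball $D$, with $\Phi(C)=F(c(C))$. All the representatives $c(C)$ then lie in one fiber $S_\alpha$. By Lemma 5,
$$W(S_\alpha)\ge\sum_C\int_Cg_{c(C)}\ge\frac1{\kappa(\delta)}\int_D\sup_{\beta\in\mathcal B}g_\beta.$$
Letting $\delta\to0$ and $D\uparrow\mathbb R^n$ gives $\sup_\alpha W(S_\alpha)\ge e^{-\Delta_k}W(\mathcal B)$.

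For unbounded $\mathcal B$, apply this to its intersections with growing balls and use monotone convergence. The equality case is (1). ∎

**Proof (of Proposition 3).** Let $\bar y_C=\mathbb E[G\mid G\in C]$. This time let $c(C)$ maximize $\langle\bar y_C,X\beta\rangle-\epsilon\|\beta\|^2$ over $\mathcal B$, and apply Lemma 4 as before. For $y\in C$,
$$\sup_{\beta\in\mathcal B}\langle y,X\beta\rangle\le\langle\bar y_C,Xc(C)\rangle+\epsilon B_b^2+B_b\|X^T(y-\bar y_C)\|.$$
The first term on the right is at most $\mathbb E[\sup_{\beta\in S_\alpha}\langle G,X\beta\rangle\mid G\in C]$.

Thinness and the covariance bound show that the conditional mean of the last norm is at most $(\operatorname{tr}X^TPX)^{1/2}+2\delta\sqrt{\lambda_1}$. Also $\operatorname{tr}X^TPX\le\lambda_1+\dots+\lambda_k$.

Sum over the cells, weighted by their Gaussian probabilities. The contribution of $G\notin D$ vanishes uniformly as $D$ grows, because $\mathcal B$ is bounded. Let $\epsilon,\delta\to0$ and $D\uparrow\mathbb R^n$. ∎

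## 5 Connections to Adaptive Measurement

A *protocol* has $r$ rounds. In round $i$ it observes $k_i\ge1$ continuous costs, which may depend in any deterministic way on the earlier answers. A *leaf* is the set of models that produce a given sequence of answers. We define the protocol's regret gain by using leaves in place of fibers. Put
$$N=\prod_{i=1}^r(k_i+1).$$

**Theorem 6.** *In the setting of Theorem 1, every protocol has regret gain at most $\Delta_{N-1}$. For plain ridge and any $\epsilon>0$, some protocol has gain at least $\Delta_{\lceil N/3\rceil-1}-\epsilon$. With one extra cost in the first round, all costs in the latter protocol can be values of linear programs.*

### 5.1 Replacing Rounds by a Single Batch

Both directions use a standard coloring. Take a fine triangulation of a cube in $\mathbb R^m$ and subdivide it barycentrically. The vertices can be given $m+1$ colors so that no simplex repeats a color. Write $b_v$ for the barycentric coordinate of vertex $v$. The closed sets $\{b_v\ge1/(m+1)\}$ cover the cube and have small diameter. Sets of the same color are disjoint.

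The next lemma adapts the gluing argument that Balitskiy and Berdnikov (2022) use for Urysohn widths.

**Lemma 7.** *Consider a protocol on a compact set $K$. Let $\mathcal U$ be a family of relatively open sets such that every leaf lies in a member of $\mathcal U$. Then there is a continuous map $K\to\mathbb R^{N-1}$ each of whose fibers lies in a member of $\mathcal U$.*

**Proof.** We use induction on $r$; the case $r=0$ is trivial. Let $f:K\to\mathbb R^{k_1}$ be the first round, and put $N'=N/(k_1+1)$. For each $t\in f(K)$, induction gives a suitable map $F_t:f^{-1}(t)\to\mathbb R^{N'-1}$. Extend it continuously to $K$.

We claim that, for some $\epsilon_t>0$, every set $\{\|f-t\|<\epsilon_t\}\cap F_t^{-1}(a)$ lies in a member of $\mathcal U$. Otherwise there are failing pairs $(\epsilon_j,a_j)$ with $\epsilon_j\to0$ and, after passing to a subsequence, $a_j\to a$. Choose $U\in\mathcal U$ containing $f^{-1}(t)\cap F_t^{-1}(a)$. Each failing set has a point outside $U$. A limit of such points lies in $f^{-1}(t)\cap F_t^{-1}(a)$ and outside $U$, which is a contradiction.

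Cover $f(K)$ by the colored sets described above, with $k_1+1$ colors. Make them small enough that each set meeting $f(K)$ lies in some ball $B(t,\epsilon_t)$. Fix a color. The preimages of its sets under $f$ are disjoint and closed, so we can define a continuous map on their union by using the corresponding $F_t$ on each. Extend this map to $K$.

Together with $f$, these $k_1+1$ maps have $k_1+(k_1+1)(N'-1)=N-1$ coordinates. By the claim, each joint fiber lies in a member of $\mathcal U$. ∎

**Proof (of Theorem 6).** For the upper bound we may again assume that $\mathcal B$ is compact. Suppose that every leaf has $W<w$. Leaves are compact, so by dominated convergence each has an open neighborhood with $W<w$. Lemma 7 gives $N-1$ costs all of whose fibers have $W<w$. Theorem 1 then gives $w\ge e^{-\Delta_{N-1}}W(\mathcal B)$.

For the lower bound, put $m=\min(p,\lceil N/3\rceil-1)$; we may assume $m\ge1$. Let $u$ consist of the $m$ leading principal coordinates of $\beta$. Clip $u$ to $[-A,A]^m$, and evaluate at the clipped point the coordinates $b_v$ of a colored triangulation with mesh $\delta$.

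Following Krieg, Novak and Ullrich (2024), we search among the colors. The *weight* of a set of colors is the sum of $b_v$ over vertices having those colors. We maintain a set $J$ of colors whose weight is positive and known. Initially $J$ contains all the colors and has weight one.

In round $i<r$, split $J$ as evenly as possible into $k_i+1$ groups, and ask for the weights of $k_i$ of them. The remaining weight follows by subtraction. Keep a group of positive weight. Put $s=\lfloor(k_r+1)/2\rfloor\ge(k_r+1)/3$. Before the last round we have $|J|\le s$.

The vector of those $b_v$ whose color is in $J$ is nonzero and $s$-sparse. Give the vertices distinct real labels $z_v$, and ask for this vector's moments $\sum_vb_vz_v^j$ for $1\le j\le2s-1$. Its zeroth moment is already known. By the Vandermonde determinant, these moments determine the vector. In particular we learn a vertex $v$ with $b_v>0$.

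Every leaf is therefore contained in a set $\{\|u-v\|\le\delta\}\cup\{\|u\|_\infty>A\}$. In the factorization of Section 3.1, the factor belonging to $u$ is at most $1+o(1)$ for the first set as $\delta\to0$, uniformly in $v$. For the second set it is $o(1)$ as $A\to\infty$. The gain is thus at least $\Delta_m-o(1)$.

The protocol uses finitely many piecewise linear functions in all, so Section 3.2 gives the statement about linear programs. ∎

## 6 Risk Bound with Known Costs

We now turn from cumulative regret to the error at a fixed sample size.

**Theorem 8 (Main result, risk).** *Let $X$ have full column rank. Let $\eta$ be any log-concave prior density, with support $\mathcal B$, and let $F:\mathcal B\to\mathbb R^k$ be continuous.*

*(a) If $k=1$, then $\mathrm{Gain}_{\rm sq}(F,\eta)\le36$. For Gaussian $\eta$ the bound is 16.*

*(b) If $1\le k\le p$, then $\mathrm{Gain}_{\rm sq}(F,\eta)\le k\big(7+\sqrt{2\log(1+2p/k)}\big)^2$.*

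The theorem covers ridge regression, Laplace priors, and uniform priors on convex bodies.

It also gives minimax bounds on $\mathbb R^p$. Under the Gaussian prior of Section 3.1, the posterior mean has risk at least $p\ell^2/(1+\ell)^2$ at every $\beta$. Letting $\ell\to\infty$ shows that an estimator informed of one continuous cost has worst-case risk at least $p-16$. One linear cost achieves $p-1$.

### 6.1 Proof of Theorem 8

Identify $\theta=X\beta$ with a vector in $\mathbb R^p$, and regard $\eta$, $\mathcal B$ and $F$ as defined in these coordinates. The statistic $Y=\theta+G$ is sufficient.

For a probability measure $\mu$, write $\mu_t=\mu*N(0,tI)$ and $\|\mu\|_2=(\mathbb E_\mu\|\theta\|^2)^{1/2}$. Let $\mathsf W_2$ denote the Wasserstein distance, and let
$$I(\nu\,\|\,\eta)=\int\Big\|\nabla\log\frac{d\nu}{d\eta}\Big\|^2d\nu$$
denote relative Fisher information.

Suppose that $\mu$ is supported on one fiber and $\|\mu\|_2<\infty$. Under the prior $\mu$, the cost is constant. The largest average improvement on $\hat\beta_\eta$ is then the mean squared distance between the posterior means under $\mu$ and under $\eta$. These means are $y+\nabla\log\mu_1(y)$ and $y+\nabla\log\eta_1(y)$ (Brown, 1971). Hence
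$$\mathrm{Gain}_{\rm sq}(F,\eta)\le I(\mu_1\,\|\,\eta_1).\tag{3}$$
Our task is to find such a $\mu$ that makes the right side small.

Call a density $e^{-U}$ *regular* if $U$ is smooth on $\mathbb R^p$ and $aI\preceq\nabla^2U\preceq bI$ for some $0<a\le b$. We use four known facts. The measures in them have finite second moments.

**Fact 1.** For regular $\xi$, the function $t\mapsto I(\mu_t\|\xi_t)$ is nonincreasing, and for $0\le s<t$,
$$\mathrm{KL}(\mu_s\|\xi_s)=\mathrm{KL}(\mu_t\|\xi_t)+\frac12\int_s^tI(\mu_u\|\xi_u)\,du.$$
This is de Bruijn's identity together with data processing for relative Fisher information (see Klartag and Ordentlich, 2025; Wibisono, 2025).

**Fact 2.** For regular $\xi$, the HWI inequality of Otto and Villani (2000) gives
$$\mathrm{KL}(\nu\|\xi)\le\mathrm{KL}(\mu\|\xi)+\mathsf W_2(\mu,\nu)\sqrt{I(\nu\|\xi)}.$$

**Fact 3.** For any $\xi$ and $t>0$,
$$\mathrm{KL}(\mu_t\|\xi_t)\le\mathrm{KL}(\nu\|\xi)+\frac{\mathsf W_2(\mu,\nu)^2}{2t}.$$
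To see this, couple $\theta\sim\mu$ and $\theta'\sim\nu$ optimally. Compare the law of $(\theta',\theta+\sqrt tG)$ with that of $(\theta'',\theta''+\sqrt tG)$, where $\theta''\sim\xi$. Then use the chain rule, convexity and data processing.

**Fact 4.** Let $\xi$ be $a$-strongly log-concave. The Talagrand and logarithmic Sobolev inequalities give
$$a^2\,\mathsf W_2(\nu,\xi)^2\le2a\,\mathrm{KL}(\nu\|\xi)\le I(\nu\|\xi).$$
Under $\xi$, the mean squared distance from the mode is at most $p/a$. Also, $\xi$ is the law of $T(G)$ for an $a^{-1/2}$-Lipschitz map $T$ (Caffarelli, 2000).

The key lemma finds a measure that is close to one fiber and has small Fisher information. Neither bound depends on the dimension or on the scale of the prior.

**Lemma 9 (Waist inequality for Fisher information).** *Let $\xi$ be regular and let $F:\mathbb R^p\to\mathbb R$ be continuous. There are a nonempty fiber $S$ and a probability measure $\nu$, with $\|\nu\|_2<\infty$, such that*
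$$I(\nu\|\xi)\le4\qquad\text{and}\qquad\mathbb E_\nu\,\mathrm{dist}(\theta,S)^2\le1.$$

The proof adds a mass term that changes sign (Jackiw and Rebbi, 1976) to the weighted Hodge–Dirac operator (Witten, 1982). An eigenvalue must then cross zero, as in Vafa and Witten (1984).

**Proof.** *Step 1: the operator.* Write $\xi=e^{-U}$. Let $\mathcal H$ be the real $L^2(\xi)$ space of functions with values in the exterior algebra of $\mathbb R^p$. Let $\varepsilon_j$ be exterior multiplication by the $j$th basis vector, and let $\iota_j$ be its adjoint. Put
$$\mathcal D=\sum_j\big(\varepsilon_j\partial_j+\iota_j\partial_j^*\big),\qquad\partial_j^*=-\partial_j+\partial_jU.$$
This operator is essentially self-adjoint on smooth compactly supported functions (Chernoff, 1973), and we use its closure. It anticommutes with the operator $\Gamma$ that multiplies forms of degree $d$ by $(-1)^d$.

The relations $\varepsilon_i\iota_j+\iota_j\varepsilon_i=\delta_{ij}$ and $[\partial_i,\partial_j^*]=\partial_{ij}U$ give
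$$\|\mathcal D\psi\|^2=\|\nabla\psi\|^2+\sum_{i,j}\int\partial_{ij}U\,\langle\iota_i\psi,\iota_j\psi\rangle\,d\xi\ \ge\ \|\nabla\psi\|^2.\tag{4}$$
So the domain of $\mathcal D$ is the Sobolev space $H^1(\xi)$. Its kernel consists of the constant forms of degree zero, and has dimension one.

For smooth compactly supported $f$, integration by parts gives
$$\int f^2\langle\theta,\nabla U\rangle\,d\xi=\int\big(pf^2+2f\langle\theta,\nabla f\rangle\big)\,d\xi.$$
By strong convexity, this implies $\int\|\theta\|^2f^2d\xi\le C_\xi\|f\|_{H^1(\xi)}^2$. Together with Rellich's theorem, it shows that $H^1(\xi)$ embeds compactly in $L^2(\xi)$. Thus $\mathcal D$ has compact resolvent.

*Step 2: a path of signs.* For $t\in(-1,1)$, choose $\alpha\in\mathbb R$ and $s\in[-1,1]$ so that
$$\chi_t=\operatorname{sign}(F-\alpha)+s\,\mathbf 1_{\{F=\alpha\}}$$
has mean $t$ under $\xi$. The fiber $\{F=\alpha\}$ is nonempty, since otherwise $\chi_t$ would be identically $1$ or identically $-1$. Put $\chi_{\pm1}=\pm1$.

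These functions increase with $t$, so $\|\chi_t-\chi_{t'}\|_{L^1(\xi)}=|t-t'|$. Since they are bounded, multiplication by $\chi_t$ is strongly continuous in $t$ on $\mathcal H$.

*Step 3: a zero mode.* Let $\Pi_L$ project onto the eigenvectors of $\mathcal D$ with eigenvalues in $[-L,L]$. Its range is invariant under $\Gamma$. The range has odd dimension, because $\Gamma$ pairs the nonzero eigenvalues and the kernel has dimension one.

On this range put $A_t=\Pi_L(\mathcal D+\chi_t\Gamma)\Pi_L$. The endpoints $A_{\pm1}=\mathcal D\pm\Gamma$ are invertible, since
$$(\mathcal D\pm\Gamma)^2=\mathcal D^2+I.\tag{5}$$
Moreover $\Gamma A_1\Gamma=-A_{-1}$, so their determinants have opposite signs. Some $A_{t_L}$ therefore has a unit null vector $\psi_L$, and $\|\mathcal D\psi_L\|\le1$.

Let $L\to\infty$. By compactness, a subsequence of $(t_L,\psi_L)$ converges. Since $\mathcal D$ is closed, the limit satisfies
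$$\mathcal D\psi+\chi_t\Gamma\psi=0,\qquad\|\psi\|=1.\tag{6}$$
By (5), $t\ne\pm1$. Let $S=\{F=\alpha\}$ be the fiber belonging to $t$, and let $d\nu=|\psi|^2d\xi$. Step 1 shows that $\|\nu\|_2<\infty$. By (4) and (6),
$$I(\nu\|\xi)=4\int\big\|\nabla|\psi|\big\|^2d\xi\le4\|\nabla\psi\|^2\le4\|\mathcal D\psi\|^2\le4.$$

*Step 4: localization.* We use an estimate of the type introduced by Agmon (1982). For $M>0$, put
$$\zeta_\pm=\min\{\mathrm{dist}(\cdot,S),M\}\,\mathbf 1_{\{\pm(F-\alpha)>0\}}.$$
Any segment joining the two sides meets $S$, so $\zeta_\pm$ are 1-Lipschitz. On the set where $\zeta_\pm\ne0$ we have $\chi_t=\pm1$. Hence (6) gives
$$(\mathcal D\pm\Gamma)(\zeta_\pm\psi)=\sum_j\partial_j\zeta_\pm\,(\varepsilon_j-\iota_j)\psi.$$
The right side has pointwise norm $\|\nabla\zeta_\pm\|\,|\psi|$. The gradient vanishes almost everywhere on $\{\zeta_\pm=0\}$. So (5) gives
$$\int\zeta_\pm^2\,d\nu\le\int\|\nabla\zeta_\pm\|^2d\nu\le\nu\{\pm(F-\alpha)>0\}.$$
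Add the two inequalities and let $M\to\infty$. ∎

Moving $\nu$ onto the fiber makes it singular. The next lemma shows that the observation noise restores a bound on Fisher information.

**Lemma 10.** *Let $\xi$ be regular, and suppose that $I(\nu\|\xi)\le4$ and $\mathsf W_2(\mu,\nu)\le w$. Then*
$$I(\mu_1\|\xi_1)\le\tfrac{16}3(w^2+w+1).$$

**Proof.** Convolution does not increase $\mathsf W_2$. Applying Facts 3, 1 and 2 in turn gives
$$\mathrm{KL}(\mu_{1/4}\|\xi_{1/4})\le\mathrm{KL}(\nu\|\xi)+2w^2\le\mathrm{KL}(\nu_1\|\xi_1)+2+2w^2\le\mathrm{KL}(\mu_1\|\xi_1)+2w+2+2w^2.$$
These divergences are finite by Facts 3 and 4. By Fact 1, the difference between the first and the last is at least $\frac38I(\mu_1\|\xi_1)$. ∎

Our last lemma replaces a general log-concave prior by a strongly log-concave one. Translate coordinates so that $\eta$ has a mode at the origin. For $0<a\le1$, let $\eta'$ have density proportional to $e^{-a\|\theta\|^2/2}\eta(\theta)$.

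**Lemma 11.** *For $0\le\epsilon\le1$ and any $\mu$ with $\|\mu\|_2<\infty$,*
$$\sqrt{I(\mu_1\|\eta_1)}\le\sqrt{I(\mu_1\|\eta'_{1+\epsilon})}+(a+4\epsilon)\big(\|\mu\|_2+3\sqrt p\big).$$

**Proof.** Fix $y$. Let $Q$ be the posterior under $\eta$ with noise variance $1$, and let $Q'$ be the posterior under $\eta'$ with noise variance $1+\epsilon$. Call their means $m$ and $m'$.

The mode of $Q'$ is the image of $y$ under a proximal map that fixes the origin. Fact 4 therefore gives $\|Q'\|_2\le\|y\|+\sqrt{2p}$.

The measure $Q$ is 1-strongly log-concave, and
$$\nabla\log\frac{dQ'}{dQ}=-a\theta+\frac{\epsilon}{1+\epsilon}(\theta-y).$$
By Fact 4 again, $\|m'-m\|\le(a+\epsilon)\|Q'\|_2+\epsilon\|y\|$.

The scores of $\eta_1$ and $\eta'_{1+\epsilon}$ at $y$ are $m-y$ and $(m'-y)/(1+\epsilon)$. By the two bounds above, they differ by at most $(a+4\epsilon)(\|y\|+\sqrt{2p})$. Apply the triangle inequality in $L^2(\mu_1)$. ∎

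**Proof (of Theorem 8).** *Part (a).* First suppose that $\eta$ is regular, as every Gaussian density is. Take $S$ and $\nu$ from Lemma 9, and let $\mu$ be the image of $\nu$ under a measurable nearest-point map to $S$. Lemma 10 with $w=1$, together with (3), gives the bound 16.

For general $\eta$, put $\xi=\eta'_\epsilon$ with $\epsilon>0$. This density is regular, with Hessian bounds $a/(1+a\epsilon)$ and $1/\epsilon$. Apply Lemma 9 to $\xi$ and $F\circ P_{\mathcal B}$, where $P_{\mathcal B}$ is the Euclidean projection onto $\mathcal B$. The resulting fiber is $P_{\mathcal B}^{-1}(S)$ for a nonempty fiber $S$ of $F$. Since $P_{\mathcal B}$ is 1-Lipschitz,
$$\mathrm{dist}(\theta,S)\le\mathrm{dist}(\theta,\mathcal B)+\mathrm{dist}\big(\theta,P_{\mathcal B}^{-1}(S)\big).$$

Fix $a$ and let $\epsilon\to0$. Fact 4 gives $\mathrm{KL}(\nu\|\xi)\le2/a+2\epsilon$. Also $\mathbb E_\xi\exp(\mathrm{dist}(\theta,\mathcal B)^2/(4\epsilon))\le2^{p/2}$. The variational inequality for relative entropy then gives $\mathbb E_\nu\mathrm{dist}(\theta,\mathcal B)^2=O(\epsilon)$.

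Let $\mu$ be the nearest-point image of $\nu$ on $S$. Then $\mathsf W_2(\mu,\nu)\le1+o(1)$, and Fact 4 gives
$$\|\mu\|_2\le1+\frac2a+\sqrt{\frac pa}+o(1).$$
Lemmas 10 and 11 now yield
$$\sqrt{I(\mu_1\|\eta_1)}\le4+2+a+\sqrt{ap}+3a\sqrt p+o(1).$$
Use (3), let $\epsilon\to0$, and then let $a\to0$. This gives the bound 36.

*Part (b).* Put $a=k/p$, and write $\eta'$ as the law of $T(G)$, as in Fact 4. The Gaussian waist inequality (Gromov, 2003; Klartag, 2017, Theorem 1.1) says that every continuous map $\mathbb R^p\to\mathbb R^k$ has a fiber whose distance from $G$ is stochastically at most the norm of a $k$-dimensional standard Gaussian vector.

Apply it to $F\circ T$. We obtain a fiber $S$ of $F$ such that $d=\mathrm{dist}(\cdot,S)$ satisfies
$$\mathbb E_{\eta'}e^{-d^2}\ge(1+2/a)^{-k/2}.$$
Let $\nu\propto e^{-d^2}\eta'$, and let $\mu$ be its nearest-point image on $S$. Then
$$\mathrm{KL}(\nu\|\eta')+\mathsf W_2(\mu,\nu)^2\le-\log\mathbb E_{\eta'}e^{-d^2}\le\frac k2\log\Big(1+\frac{2p}k\Big)\le p.$$
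By Fact 3, and by Fact 1 applied from time $1/2$,
$$I(\mu_1\|\eta'_1)\le4\,\mathrm{KL}(\mu_{1/2}\|\eta'_{1/2})\le2k\log(1+2p/k).$$
By Fact 4, $\|\mu\|_2\le\sqrt p+\sqrt{2p/a}+\sqrt{p/a}$. With $\epsilon=0$, the last term in Lemma 11 is therefore at most $7\sqrt{ap}=7\sqrt k$. Inequality (3) completes the proof. ∎

## 7 Discussion and Conclusion

We organized this work around three questions. For Q1, a batch of $k$ continuous costs lowers minimax regret by at most $\Delta_k$, and one cost guarantees only a bounded number of degrees of freedom in squared error. For Q2, linear constraints are exactly optimal for plain ridge regret, however intricate the competing decision problems are. For Q3, adaptivity multiplies the worth of successive rounds, and the equivalent number of linear constraints is determined up to a constant factor.

These results are compatible with the bounds of Tulabandhula and Rudin. An unusually low cost may exclude most of the hypothesis space and help a great deal. Our theorems limit what can be promised before the value of the cost is seen. Likewise, Theorem 8 limits uniform improvement over a posterior mean. It does not assert that the minimax risk over every bounded class is nearly unchanged.

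Three problems remain open:

- Our squared-error bounds are not sharp. We do not know whether $\mathrm{Gain}_{\rm sq}\le k$ always holds.
- For a growing number of costs, Theorem 8 exceeds the gain of linear costs by a logarithmic factor. Lemma 9 uses the two sides of a level set, and we do not know how to extend it to several costs.
- Our proofs use a Gaussian likelihood, and they do not cover classification losses.
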